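# A SHORT PROOF OF THE DUAL GAP REFORMULATION FOR A CLASS OF QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a feasible finite-dimensional quasi-variational inequality (QVI) with an affine operator and a constraint mapping whose graph is closed and convex. Harms, Hoheisel, and Kanzow proved that its dual gap function is continuously differentiable, that every zero of this function yields a solution of the QVI, and that every solution at which a certain subdifferential is nonempty yields a zero. We give a short proof of their theorem under the same assumptions. One affine change of variables turns the dual gap function into a multiple of the difference of the squared distances to two nested convex sets. Smoothness and nonnegativity can be read off this formula, and both implications follow from comparing two chains of inequalities. No duality theorem is needed.

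**Key Words:** Quasi-variational inequality, dual gap function, conjugate function, Euclidean projection, distance function, $PC^1$ function.

## 1 Introduction

Let $F:\mathbb{R}^n\to\mathbb{R}^n$ be a function, and let $S:\mathbb{R}^n\rightrightarrows\mathbb{R}^n$ have closed convex values, which may be empty. A vector $x$ solves the associated *quasi-variational inequality (QVI)* if

$$x\in S(x)\qquad\text{and}\qquad F(x)^T(z-x)\ge 0\quad\forall z\in S(x). \tag{1}$$

Gap functions convert (1) into a minimization problem. The regularized gap function of Fukushima [4] was adapted to QVIs by Dietrich [2] and Taji [14], but in this setting it need not be differentiable. Dietrich [1] wrote it, for a class of QVIs, as a difference of convex functions and obtained a smooth dual gap function. Harms, Hoheisel, and Kanzow [6] developed this approach by means of Toland–Singer duality [12, 16], and allowed $S$ to have empty values. Their main result [6, Thm. 3.11] covers all feasible QVIs for which $F$ is affine and the graph of $S$ is closed and convex. The same duality is applied to generalized Nash equilibrium problems in [7]; see also the thesis [5].

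The proof in [6] has several stages. It starts from the characterization of solutions by the regularized gap function. A theorem on parametric minimization then shows that a certain value function is convex and lower semicontinuous. Two conjugates are computed and differentiated separately. Finally, biconjugation and Toland–Singer duality carry minimizers between the primal and the dual problem.

The later stages can be shortened by viewing the dual gap function, after scaling its argument, as a difference of Moreau envelopes. Such differences were studied by Hiriart-Urruty [8], Themelis, Hermans, and Patrinos [15, Lem. 4], and Sun and Sun [13]. That route still needs the convexity and lower semicontinuity of the value function, the theory of proximal mappings, and the regularized gap function as the link to (1).

Our proof avoids these stages. We exhibit two closed convex sets $D\subset C\subset\mathbb{R}^{2n}$ such that the dual gap function with parameter $\alpha>0$ is

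$$d_\alpha^*(y)=\frac{1}{2\alpha}\Big[\operatorname{dist}_D^2(y,0)-\operatorname{dist}_C^2(y,0)\Big]. \tag{2}$$

All of [6, Thm. 3.11] then follows from the projection theorem and the first-order optimality condition for a convex quadratic function.

The closest precursor of (2) is in [6] itself. There, one conjugate is expressed by a minimization over the graph of $S$ [6, Eq. (18)]. After the main theorem, this minimization is rewritten as a projection in order to study piecewise smoothness [6, Lem. 4.6], and our change of variables is taken from that lemma. The other conjugate is treated in [6] with a different matrix in a different space. Our observation is that the same change of variables serves for both conjugates, and that the resulting inclusion $D\subset C$ makes the duality theory unnecessary. The use of the diagonal of a product space is classical, see Pierra [11], and it underlies a recent algorithm for QVIs by Jardim, Sagastizábal, and Solodov [9].

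Section 2 collects the facts that we need. The main theorem is proved in Section 3. Section 4 recovers the piecewise smoothness result of [6] from the same formula, under the same constant rank conditions, and Section 5 contains some closing comments.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\operatorname{dist}_\Omega(p):=\inf_{w\in\Omega}\|p-w\|$, and $\inf\emptyset:=+\infty$. The function $\delta_\Omega$ equals $0$ on $\Omega$ and $+\infty$ elsewhere. We put $\operatorname{gph}S:=\{(x,z)\mid z\in S(x)\}$, and $\pi(u,v):=u$ for $u,v\in\mathbb{R}^n$.

## 2 Preliminaries

For $h:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$, the *conjugate*, and the *subdifferential* at a point $x$ with $h(x)<+\infty$, are

$$h^*(y):=\sup_{u\in\mathbb{R}^n}\big[u^Ty-h(u)\big],\qquad \partial h(x):=\{y\mid h(x)+y^T(u-x)\le h(u)\ \ \forall u\in\mathbb{R}^n\}.$$

Rearranging the last inequality gives, whether or not $h$ is convex,

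$$y\in\partial h(x)\iff x^Ty-h(x)=h^*(y). \tag{3}$$

We use two textbook facts about a nonempty, closed, and convex set $\Omega\subset\mathbb{R}^N$.

- *Projection theorem.* Every $p\in\mathbb{R}^N$ has a unique nearest point $P_\Omega(p)$ in $\Omega$, and $\|P_\Omega(q)-P_\Omega(p)\|\le\|q-p\|$ for all $p,q$.
- *Minimum principle.* A point $x\in\Omega$ minimizes a differentiable convex function $\psi$ over $\Omega$ if and only if $\nabla\psi(x)^T(z-x)\ge0$ for all $z\in\Omega$.

The following consequence is also classical, see Moreau [10]. We include its short proof.

**Lemma 2.1** *Let $\Omega\subset\mathbb{R}^N$ be nonempty, closed, and convex. Then $\varphi:=\frac12\operatorname{dist}_\Omega^2$ is continuously differentiable, with $\nabla\varphi(p)=p-P_\Omega(p)$.*

**Proof.** Put $r:=\varphi(q)-\varphi(p)-(p-P_\Omega(p))^T(q-p)$. Expanding $\varphi(q)\le\frac12\|q-P_\Omega(p)\|^2$ gives $r\le\frac12\|q-p\|^2$. Expanding $\varphi(p)\le\frac12\|p-P_\Omega(q)\|^2$ gives

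$$r\ge\tfrac12\|q-p\|^2-\big(P_\Omega(q)-P_\Omega(p)\big)^T(q-p)\ge-\tfrac12\|q-p\|^2 .$$

Hence $\varphi$ has the stated gradient, which is continuous because $P_\Omega$ is. $\square$

## 3 The Dual Gap Function as a Difference of Squared Distances

Fix $\alpha>0$, and let $X:=\{x\in\mathbb{R}^n\mid x\in S(x)\}$ be the feasible set of the QVI.

**Assumption 3.1**

*(a) $X\neq\emptyset$.*

*(b) $F(x)=Ax+b$ for some $A\in\mathbb{R}^{n\times n}$ and $b\in\mathbb{R}^n$.*

*(c) $\operatorname{gph}S$ is closed and convex.*

This is [6, Assumption 3.2], because outer semicontinuity of $S$ on $\mathbb{R}^n$ means that its graph is closed. As in [6], let

$$
\begin{aligned}
f_\alpha(x)&:=\frac\alpha2\|x\|^2+\frac1{2\alpha}\|F(x)\|^2+\delta_X(x),\\
h_\alpha(x)&:=\frac\alpha2\|x\|^2+\frac\alpha2\inf_{z\in S(x)}\Big\|z-x+\frac1\alpha F(x)\Big\|^2,
\end{aligned}
$$

and define the *dual gap function* by $d_\alpha^*:=h_\alpha^*-f_\alpha^*$.

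Both $f_\alpha$ and $h_\alpha$ come from a single quadratic function. With

$$T(x,z):=\big(\alpha x,\ F(x)+\alpha(z-x)\big),\qquad \theta(x,z):=\frac1{2\alpha}\|T(x,z)\|^2,$$

the definitions read

$$f_\alpha(x)=\theta(x,x)+\delta_X(x),\qquad h_\alpha(x)=\inf_{z\in S(x)}\theta(x,z). \tag{4}$$

Under Assumption 3.1, the mapping $T$ is an affine bijection of $\mathbb{R}^{2n}$, since its linear part is block triangular with diagonal blocks $\alpha I$. Let $\Delta:=\{(x,x)\mid x\in\mathbb{R}^n\}$. Then the sets

$$C:=T(\operatorname{gph}S),\qquad D:=T(\operatorname{gph}S\cap\Delta)=\{T(x,x)\mid x\in X\}$$

are nonempty, closed, and convex, and $D\subset C$.

**Lemma 3.2** *Under Assumption 3.1, the following is true for all $y\in\mathbb{R}^n$:*

*(a) $h_\alpha^*(y)=\frac1{2\alpha}\big[\|y\|^2-\operatorname{dist}_C^2(y,0)\big]$ and $f_\alpha^*(y)=\frac1{2\alpha}\big[\|y\|^2-\operatorname{dist}_D^2(y,0)\big]$.*

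*(b) Both conjugates are continuously differentiable, with $\nabla h_\alpha^*(y)=\frac1\alpha\pi P_C(y,0)$ and $\nabla f_\alpha^*(y)=\frac1\alpha\pi P_D(y,0)$.*

*(c) $\nabla f_\alpha^*(y)$ is the unique maximizer of $x\mapsto x^Ty-\theta(x,x)$ over $X$.*

**Proof.** Expanding the square shows that

$$x^Ty-\theta(x,z)=\frac1{2\alpha}\Big[\|y\|^2-\|T(x,z)-(y,0)\|^2\Big]. \tag{5}$$

By (4), the supremum of the left-hand side over $\operatorname{gph}S$ is $h_\alpha^*(y)$, and its supremum over $\operatorname{gph}S\cap\Delta$ is $f_\alpha^*(y)$. This proves (a), and Lemma 2.1 gives (b). By (5), the second supremum is attained exactly at the point $(x,x)$ with $T(x,x)=P_D(y,0)$. The first block of this equation reads $\alpha x=\alpha\nabla f_\alpha^*(y)$, which proves (c). $\square$

The next result is [6, Thm. 3.11]. We have added one conclusion to each of (b) and (c), so that the two statements are exact converses.

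**Theorem 3.3** *Under Assumption 3.1, the dual gap function has the following properties:*

*(a) $d_\alpha^*$ is nonnegative and continuously differentiable on $\mathbb{R}^n$. In particular, each of its zeros is a global minimizer.*

*(b) If $d_\alpha^*(\bar y)=0$, then $\bar x:=\nabla f_\alpha^*(\bar y)$ solves the QVI, and $\bar y\in\partial h_\alpha(\bar x)$.*

*(c) If $\bar x$ solves the QVI and $\bar y\in\partial h_\alpha(\bar x)$, then $\bar y$ is a global minimizer of $d_\alpha^*$ with $d_\alpha^*(\bar y)=0$, and $\bar x=\nabla f_\alpha^*(\bar y)$.*

**Proof.** (a) Lemma 3.2 (a) gives formula (2), so $D\subset C$ implies $d_\alpha^*\ge0$. Continuous differentiability follows from Lemma 3.2 (b).

(b) and (c). In both cases $\bar x\in X$: in (b) by Lemma 3.2 (c), and in (c) by (1). Hence $0\le h_\alpha(\bar x)\le\theta(\bar x,\bar x)=f_\alpha(\bar x)$ by (4). Together with part (a) and the definition of the conjugates, this gives

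$$\bar x^T\bar y-\theta(\bar x,\bar x)\ \le\ f_\alpha^*(\bar y)\ \le\ h_\alpha^*(\bar y), \tag{6}$$

$$\bar x^T\bar y-\theta(\bar x,\bar x)\ \le\ \bar x^T\bar y-h_\alpha(\bar x)\ \le\ h_\alpha^*(\bar y). \tag{7}$$

The two chains have the same end terms. Thus equality holds throughout (6) if and only if it holds throughout (7).

By Lemma 3.2 (c), equality throughout (6) means that $\bar x=\nabla f_\alpha^*(\bar y)$ and $d_\alpha^*(\bar y)=0$.

The first inequality in (7) is an equality if and only if $z=\bar x$ minimizes $\theta(\bar x,\cdot)$ over $S(\bar x)$. This convex quadratic function has the gradient $F(\bar x)+\alpha(z-\bar x)$, which is $F(\bar x)$ at $z=\bar x$. By the minimum principle, the condition is therefore (1). The second inequality in (7) is an equality if and only if $\bar y\in\partial h_\alpha(\bar x)$, by (3). So equality throughout (7) means that $\bar x$ solves the QVI and $\bar y\in\partial h_\alpha(\bar x)$. This proves both statements. $\square$

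The use of the minimum principle above is the familiar fixed point characterization of solutions from [4, 14].

The proof of the main theorem is now complete. The rest of this section relates it to further statements in [6]. Define $x^f(y)$, $x^h(y)$, and $z^h(y)$ by

$$T\big(x^f(y),x^f(y)\big)=P_D(y,0),\qquad T\big(x^h(y),z^h(y)\big)=P_C(y,0). \tag{8}$$

**Remark 3.4** (a) The explicit descriptions of the conjugates in [6, Lems. 3.8 and 3.9] follow as well. By Lemma 3.2 (b), we have $\nabla f_\alpha^*=x^f$ and $\nabla h_\alpha^*=x^h$, and both gradients are Lipschitz continuous with constant $1/\alpha$. Formula (16) of [6] is (5) evaluated at $(x^h(y),z^h(y))$. For the other conjugate, let $Q:=\alpha I+\frac1\alpha A^TA$ and $w:=Q^{-1}(y-\frac1\alpha A^Tb)$. Then

$$x^Ty-\theta(x,x)=\tfrac12w^TQw-\tfrac12(w-x)^TQ(w-x)-\tfrac1{2\alpha}\|b\|^2,$$

and maximizing over $X$ gives formula (13) of [6].

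(b) Since $D\subset C$ and nearest points are unique, (2) vanishes exactly when $P_C(y,0)=P_D(y,0)$. By (8), this means $x^f(y)=x^h(y)=z^h(y)$, which recovers [6, Prop. 3.13].

Formula (2) also shows why a solvable QVI can have a dual gap function without zeros.

**Example 3.5** We take the data of [6, Ex. 3.14]: $n=\alpha=1$, $F(x)=x$, and $\operatorname{gph}S$ is the closed disc with center $(2,1)$ and radius $1$. The point $\bar x=1$ solves the QVI because $S(1)=\{1\}$. Here $T$ is the identity, so $C$ is the disc and $D$ is its chord from $(1,1)$ to $(2,2)$. The point of the disc nearest to $(y,0)$ has second coordinate less than $1$, so it never lies on $D$. Hence $d_1^*>0$ everywhere. The existence of a subgradient in Theorem 3.3 (c) is therefore a real restriction. $\Diamond$

## 4 $PC^1$ Property of the Gradient

Lemma 3.2 also yields the piecewise smoothness result [6, Thm. 4.8]. For this supplement we quote the same theorem on projections as [6] does.

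A continuous mapping is *$PC^1$ near a point* if, on some neighborhood of that point, it is a selection of finitely many continuously differentiable mappings. A system $c_i\le0$ $(i=1,\dots,m)$ satisfies the *constant rank constraint qualification (CRCQ)* at a feasible point $\bar w$ if, for each $K\subset\{i\mid c_i(\bar w)=0\}$, the rank of $\{\nabla c_i(w)\mid i\in K\}$ is constant for $w$ near $\bar w$.

**Theorem 4.1** ([3, Thm. 4.5.2]) *Let $\Omega=\{w\mid c_i(w)\le0\ (i=1,\dots,m)\}$ be nonempty, with all $c_i$ convex and twice continuously differentiable. If CRCQ holds at $P_\Omega(\bar p)$, then $P_\Omega$ is $PC^1$ near $\bar p$.*

**Corollary 4.2** *Let Assumption 3.1 hold with $S(x)=\{z\mid s_i(x,z)\le0\ (i=1,\dots,m)\}$, where all $s_i$ are jointly convex and twice continuously differentiable. Let $\bar y\in\mathbb{R}^n$. Suppose that the system $s_i(x,z)\le0$ satisfies CRCQ at $(x^h(\bar y),z^h(\bar y))$, and that the system $s_i(x,x)\le0$ satisfies CRCQ at $x^f(\bar y)$. Then $\nabla d_\alpha^*$ is $PC^1$ near $\bar y$.*

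**Proof.** An invertible affine substitution preserves convexity and smoothness. It also preserves CRCQ, since it multiplies all gradients by one nonsingular matrix. Hence Theorem 4.1 applies to $C=T(\operatorname{gph}S)$ with $\bar p=(\bar y,0)$.

The set $D$ is the image of $X\times\{0\}$ under the affine bijection $(x,v)\mapsto T(x,x+v)$. Describe $X\times\{0\}$ by $s_i(x,x)\le0$ and $\pm v_j\le0$ $(j=1,\dots,n)$. The gradients of the added constraints are constant and orthogonal to those of the original ones, so CRCQ holds at $(x^f(\bar y),0)$. Thus Theorem 4.1 applies to $D$ as well. The claim now follows from Lemma 3.2 (b), which gives

$$\nabla d_\alpha^*(y)=\frac1\alpha\,\pi\big(P_C(y,0)-P_D(y,0)\big).\qquad\square$$

## 5 Final Remarks

Under Assumption 3.1, the dual gap function compares the distances from $(y,0)$ to the transformed graph of $S$ and to its diagonal part. In the proof of Theorem 3.3, the affine form of $F$ serves only to keep these two sets closed and convex. The points with $S(x)=\emptyset$ need no separate treatment, because they contribute nothing to the graph. We have not addressed the question, raised in [6], of conditions under which every stationary point of $d_\alpha^*$ is a zero.
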